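# A Short Proof of the Working-Set Approximation for Layered LRU

Claude

*Autonomous unpublished manuscript*

Layered LRU (LLRU) manages a cache whose data objects are stored as stacks of layers. Bari, de Veciana and Kesidis showed that its hit probabilities are asymptotically given by a working-set formula. The setting has independent, identically distributed requests, a fixed number of layers, a smooth popularity profile, Riemann integrable version and size profiles, and a non-saturating capacity proportional to the number of objects.

We give a short, self-contained proof of this theorem, with an approximation error that vanishes uniformly over objects and layers. The cache and the working set of any fixed window are nested, so a certain product always has one sign. Taking its expectation replaces the analysis of reuse times and of the random characteristic time. The same proof handles a growing number of layers, where it corrects the limit formula stated in that work.

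## 1 INTRODUCTION

***Hit probabilities in a layered cache.*** In a layered representation, version $v$ of a data object consists of its first $v$ layers. LLRU makes room for a requested version by evicting the layers that have gone unused the longest. Its hit probabilities are hard to compute exactly, because layers have unequal sizes and the layers of one object are requested together.

***The working-set approximation.*** A simpler system keeps exactly the layers used by the last $n$ requests, called the *working set*. Its hit probabilities are explicit. One approximates LLRU by choosing $n$ so that the mean size of the working set equals the capacity $B$. The main theorem of Bari, de Veciana and Kesidis [1, Theorem 1] says that this becomes exact for large catalogues, under independent requests and the scaling recalled in Section 2.4.

***Following a tagged layer.*** The usual justification follows one layer from a request to its next request, and asks whether the intervening traffic fills the cache. This means evaluating a modified working set at a random time on which it depends, and then averaging over that time.

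***A sign inequality instead.*** We compare the two systems at a single instant. Let $C$ be the cache content, $K$ the working set of a fixed window, and $W$ the size of $K$. For every layer $i$ and every request sequence,

$$\big(\mathbf 1\{i\in C\}-\mathbf 1\{i\in K\}\big)\,(W-B)\le 0. \tag{1}$$

Replacing $W$ by its mean costs at most one standard deviation in expectation. The result bounds the hit probability from above when the window is too long, and from below when it is too short.

### 1.1 Related work

***Working sets and characteristic times.*** Denning and Schwartz [5] studied the working set and its relation to LRU. Fagin [6] proved that the two have the same asymptotic miss ratio under independent requests. Che, Tung and Wang [4] developed the characteristic-time approximation; see [3] for its history and for objects comparable in size to the cache. Fricker, Robert and Roberts [7] supported it with a Berry–Esseen bound and, for Zipf popularities, a central limit theorem for the characteristic time.

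Jiang, Nain and Towsley [10] used Palm calculus to obtain uniform convergence, with rates, for unit-size objects with independent stationary request processes. Their traffic model is broader than ours in other respects, but excludes layers that are requested together. Brenner [2] gave a Lyapunov argument for ordinary LRU. Gao, Simchi-Levi and Yao [8] recently applied the tagged-object method to conversations whose cached data grow over time.

***Layered objects.*** The model and Theorem 1 are due to [1]. The proof there adapts Fagin's, and is the only earlier proof of the layered theorem that we know. Our account of Fagin's method relies on that adaptation.

***Ideas that we reuse.*** The nesting of LRU contents and working sets is classical [5], and nested samples also underlie Hájek's coupling in survey sampling [9]. Bounding the working-set variance by negative correlation and computing the limit of its mean come from [6, 1]; we prove both afresh. Bracketing the characteristic time by two deterministic windows is standard, as in [10]. Identifying a limit from a one-signed product is in the spirit of Minty's monotonicity argument [11].

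### 1.2 Paper contributions and organization

Our contribution is the passage from (1) to a bound on each hit probability (Lemma 3), and the short proof of Theorem 1 that results. The bound holds for every finite system with i.i.d. requests in which each object fits in the cache. It also gives the limit for a growing number of layers (Theorem 2).

Section 2 sets up the model and states the theorems. Section 3 compares the proof and the results with those of [1], and Section 4 concludes. The Appendix contains the complete proofs.

## 2 SYSTEM MODEL AND ANALYSIS

### 2.1 Model for data objects and requests

There are $D$ objects with $V$ layers each. Layer $i=(d,l)$ has size $\delta_i=\delta(d,l)\ge0$. The largest object size is

$$s=\max_d\sum_{l=1}^V\delta(d,l).$$

Requests are i.i.d., one per time slot, and ask for version $v$ of object $d$ with probability $q(d,v)$. Such a request *uses* layers $(d,1),\dots,(d,v)$. A request therefore uses layer $i=(d,l)$ with probability

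$$p_i=p(d,l)=\sum_{v=l}^V q(d,v).$$

Independent Poisson request streams reduce to this model, since LLRU depends only on the order of requests.

### 2.2 Model for the LLRU cache

The cache has capacity $B\ge s$. It holds a list of layers of total size at most $B$, in which each layer is preceded by all lower layers of its object. A request for $(d,v)$ moves or inserts $(d,1),\dots,(d,v)$ at the front, in that order. Layers are then evicted from the back as long as the total size exceeds $B$.

The list is a finite Markov chain. Fix any stationary distribution, and let $h_i=h(d,l)$ be the probability that layer $i=(d,l)$ is cached. Version $l$ is available exactly when layer $l$ is cached, and the next request is independent of the list. Hence $h(d,l)$ is the hit probability of both the layer and the version.

### 2.3 Working-set approximation for LLRU

For real $t\ge0$ put

$$u_i(t)=1-(1-p_i)^t,\qquad M(t)=\sum_i\delta_i\,u_i(t). \tag{2}$$

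For an integer $n$, the working set of $n$ requests contains $i$ with probability $u_i(n)$ and has mean size $M(n)$. The working-set size $S(t)$ of [1] counts $t-1$ requests, so $\mathbb E[S(t)]=M(t-1)$. With that convention, the approximation is

$$h(d,l)\approx 1-(1-p(d,l))^{t^*(B)-1},\qquad\text{where}\quad M\big(t^*(B)-1\big)=B. \tag{3}$$

### 2.4 Asymptotic accuracy of the approximation

Fix $V$, and let the system depend on $D$ through

$$q(d,v)=\Big(F\big(\tfrac dD\big)-F\big(\tfrac{d-1}D\big)\Big)\,g\big(v;\tfrac dD\big),\qquad \delta(d,l)=\Delta\big(\tfrac dD,l\big),\qquad B=bD.$$

Here $F$ is nondecreasing and continuously differentiable on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The functions $g(v;\cdot)$ and $\Delta(\cdot,l)$ are nonnegative and Riemann integrable, hence bounded, and $\sum_v g(v;x)=1$. We suppress the dependence on $D$ in the notation. Define

$$r(x,l)=F'(x)\sum_{v=l}^V g(v;x),\qquad \mu(\tau)=\int_0^1\sum_{l=1}^V\Delta(x,l)\big(1-e^{-\tau r(x,l)}\big)\,dx. \tag{4}$$

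The function $\mu$ is continuous, vanishes at $0$, and is strictly increasing unless it is identically zero. We assume that the capacity is *non-saturating*, meaning $0<b<\lim_{\tau\to\infty}\mu(\tau)$. For $b>0$, this is exactly the condition that $\mu(\tau)=b$ has a solution. The solution is then unique, and we call it $\tau^*=\tau^*(b)$.

**Theorem 1 (Asymptotic hit probability [1]).** *Under these assumptions, the following hold as $D\to\infty$.*

*(a) For all large $D$, the equation in (3) has a unique solution $t^*(B)\ge1$, and*

$$\max_{d,l}\Big|h(d,l)-\Big(1-(1-p(d,l))^{t^*(B)-1}\Big)\Big|\longrightarrow0.$$

*(b) Let $d/D\to x\in[0,1]$ with $g(\cdot\,;d/D)\to g(\cdot\,;x)$; the latter is automatic if $g$ is continuous at $x$ or if $d/D=x$. Then*

$$h(d,l)\longrightarrow 1-e^{-\tau^*(b)F'(x)\sum_{v=l}^V g(v;x)}.$$

*(c) For every $\tau>0$, the scaled mean working-set size $\mathbb E[S(D\tau)]/D=M(D\tau-1)/D$ tends to $\mu(\tau)$. At $\tau=\tau^*(b)$ the limit is $b$.*

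The proof is in Appendix A.1. Parts (a), (b) and (c) are equations (19)–(20), (21) and (22) of [1], respectively.

We have made three conventions of [1] explicit. The root $\tau^*(b)$ is presumed to exist there. The symbol $d$ in its limit formula stands for the scaled position $x$. Finally, $g$ is Riemann integrable, as the Riemann sums in [1] require. Some regularity of $g$ is unavoidable, since the finite systems see it only at rational points.

Now let $V$ grow as well. Let $G$ satisfy the same conditions as $F$, let $\Delta\ge0$ be Riemann integrable on $[0,1]^2$, and set

$$q(d,v)=\Big(F\big(\tfrac dD\big)-F\big(\tfrac{d-1}D\big)\Big)\Big(G\big(\tfrac vV\big)-G\big(\tfrac{v-1}V\big)\Big),\qquad \delta(d,l)=\Delta\big(\tfrac dD,\tfrac lV\big),\qquad B=bDV.$$

In place of (4), use

$$r(x,y)=F'(x)\big(1-G(y)\big),\qquad \mu(\tau)=\int_0^1\!\!\int_0^1\Delta(x,y)\big(1-e^{-\tau r(x,y)}\big)\,dx\,dy. \tag{5}$$

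**Theorem 2.** *In this setting, suppose $0<b<\lim_{\tau\to\infty}\mu(\tau)$, and let $\tau^*$ solve $\mu(\tau^*)=b$. As $D,V\to\infty$ at any relative speed, the conclusion of Theorem 1(a) holds, and $M(D\tau-1)/(DV)\to\mu(\tau)$ for every $\tau>0$. If $d/D\to x$ and $l/V\to y$, then*

$$h(d,l)\longrightarrow1-e^{-\tau^*F'(x)(1-G(y))}.$$

The proof is in Appendix A.2.

## 3 DISCUSSION AND EXAMPLES

### 3.1 Which steps of the earlier proof disappear?

The proof in [1] first bounds the variance of the working-set size and computes the limit of its mean. It then takes four further steps:

1. It compares the full working set with one that omits the tagged layer and the layers above it.
2. It shows that the overflow probability tends to a step function of time.
3. It uses Palm's theorem to write the miss probability as an infinite series over the reuse time.
4. It replaces the overflow probability by the step function inside that series.

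The third step is delicate, because conditioning on the reuse time changes the law of the intervening requests. The fourth is an interchange of limits.

We keep the mean and variance computations, at a few lines each, and replace all four steps by the expectation of (1) at two windows. There is no conditioning, no random time and no infinite series. The dependence between a layer and the rest of the cache never has to be estimated, since the first factor in (1) is simply bounded by $1$ in absolute value.

### 3.2 Are stationarity and a bounded $F'$ needed?

Neither is essential. Inequality (1) holds whatever the cache contains when the window opens. Lemma 3 therefore applies to the probability that a layer is cached at any deterministic time $T\ge n$, from any initial state. Consequently Theorem 1 also holds at times $T\ge(1+\eta)\tau^*D$, for any fixed $\eta>0$: take $\varepsilon\le\eta$ in its proof.

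The proof uses continuity of $F'$ only at almost every point, and at the point $x$ in part (b). It thus covers the Zipf-type profiles $F(x)=x^{1-\alpha}$ with $0<\alpha<1$, provided $x>0$ in (b).

### 3.3 Why does Theorem 2 differ from the earlier statement?

**Setting.** Equations (26)–(27) of [1] have $G'(y)$ where (5) has $1-G(y)$, and use windows of order $DV$ rather than $D$. To compare the two, take $F(x)=x$, $G(y)=y$, $\Delta\equiv1$ and $b=1/e$.

**Results discussion.** Here $\mu(\tau)=1-(1-e^{-\tau})/\tau$, so $\tau^*=1$. Theorem 2 gives the limit $1-e^{-(1-y)}$, which falls from $1-1/e$ at the base layer to $0$ at the top layer. The formulas in [1] give $1/e$ for every layer, so they cannot hold as printed. A layer is used by all versions at or above it, and its request rate therefore involves the tail $1-G$. The finite-system approximation (24)–(25) of [1] is unaffected, and Theorem 2 confirms it.

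## 4 CONCLUSION

Under the scaling of Section 2.4, the working-set approximation for LLRU is asymptotically exact for two reasons. The cache and the working set are nested, and the size of the working set fluctuates little compared with the capacity. One expectation combines these facts into a bound for every layer. We have not pursued sharp convergence rates or requests that are correlated in time.

## APPENDIX

We first prove the finite-system bound, and then deduce both theorems.

**Lemma 3.** *In the model of Sections 2.1–2.3, for every layer $i$ and every integer $n\ge1$,*

$$\big(h_i-u_i(n)\big)\big(M(n)-B\big)\le s\sqrt D.$$

*Proof.* Run the stationary cache for $n$ requests. Let $C$ be its final content, $K$ the set of layers used by these requests, and $W$ the total size of $K$. Call a layer *fresh* once one of these requests has used it. In the list, fresh layers always precede the others.

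If no fresh layer is ever evicted, then $K\subseteq C$, and so $W\le B$. If one is evicted, then at that moment the whole list is fresh and its size exceeds $B$. In that case $W>B$, and $C\subseteq K$ because only fresh layers enter afterwards.

In both cases $X=\mathbf 1\{i\in C\}-\mathbf 1\{i\in K\}$ satisfies $X(W-B)\le0$, which is (1). Hence

$$X\big(M(n)-B\big)\le X\big(M(n)-W\big)\le|W-M(n)|.$$

Since $\mathbb EX=h_i-u_i(n)$ and $\mathbb EW=M(n)$, taking expectations gives

$$\big(h_i-u_i(n)\big)\big(M(n)-B\big)\le\sqrt{\operatorname{Var}W}.$$

No request uses layers $j,k$ of two different objects. For such a pair, the indicators of $j\notin K$ and $k\notin K$ have covariance $(1-p_j-p_k)^n-(1-p_j)^n(1-p_k)^n\le0$. Every other covariance is at most $1$. Thus $\operatorname{Var}W\le\sum_d\big(\sum_l\delta(d,l)\big)^2\le Ds^2$. □

### A.1 Proof of Theorem 1

Note that $s\le V\sup\Delta$, so $s\le B$ for large $D$.

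***The mean.*** Let $t/D\to\tau>0$, and let $d/D\to x$ as in (b). The mean value theorem gives $Dp(d,l)\to r(x,l)$, so

$$u_{(d,l)}(t)\longrightarrow1-e^{-\tau r(x,l)}. \tag{6}$$

Riemann integrable functions are continuous almost everywhere. Applying (6) with $d=\lceil xD\rceil$, bounded convergence therefore gives

$$\frac{M(t)}D=\int_0^1\sum_{l=1}^V\Delta\Big(\frac{\lceil xD\rceil}D,l\Big)\,u_{(\lceil xD\rceil,l)}(t)\,dx\longrightarrow\mu(\tau). \tag{7}$$

Taking $t=D\tau-1$ proves (c).

***Two windows.*** Fix $\varepsilon\in(0,1)$ and put $n_\pm=\lfloor(1\pm\varepsilon)\tau^*D\rfloor$. Since $\mu$ is strictly increasing and $\mu(\tau^*)=b$, (7) provides $c>0$ such that, for large $D$,

$$M(n_-)\le B-cD,\qquad M(n_+)\ge B+cD. \tag{8}$$

For large $D$ every $p_i<1$, so the nonconstant function $M$ is continuous and strictly increasing. Thus $M(\theta)=B$ has a unique root $\theta=t^*(B)-1$, and $n_-<\theta<n_+$.

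By Lemma 3 and (8), every layer $i$ satisfies

$$u_i(n_-)-\frac{s}{c\sqrt D}\;\le\;h_i\;\le\;u_i(n_+)+\frac{s}{c\sqrt D}.$$

The number $u_i(\theta)$ lies between $u_i(n_-)$ and $u_i(n_+)$. These differ by at most $1-n_-/n_+$, because $u_i\le1$ and concavity with $u_i(0)=0$ gives $u_i(n_-)\ge(n_-/n_+)\,u_i(n_+)$. Therefore

$$\max_i|h_i-u_i(\theta)|\le1-\frac{n_-}{n_+}+\frac{s}{c\sqrt D}\le2\varepsilon+o(1).$$

As $\varepsilon$ is arbitrary, this proves (a), and $n_-<\theta<n_+$ gives $\theta/D\to\tau^*$. Part (b) follows from (a) and (6) with $t=\theta$. □

### A.2 Proof of Theorem 2

The sum over versions telescopes:

$$p(d,l)=\Big(F\big(\tfrac dD\big)-F\big(\tfrac{d-1}D\big)\Big)\Big(1-G\big(\tfrac{l-1}V\big)\Big).$$

Hence $Dp(d,l)\to r(x,y)$ whenever $d/D\to x$ and $l/V\to y$, and (6) holds with the rate in (5). Bounded convergence on $[0,1]^2$, with $d=\lceil xD\rceil$ and $l=\lceil yV\rceil$, gives $M(t)/(DV)\to\mu(\tau)$ whenever $t/D\to\tau>0$.

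So (8) holds with $cDV$ in place of $cD$. Since $s\le V\sup\Delta$, we have $s\le B$ for large $D$, and the error term from Lemma 3 is

$$\frac{s\sqrt D}{cDV}\le\frac{\sup\Delta}{c\sqrt D}\longrightarrow0.$$

The rest of the two-window argument applies unchanged. □
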